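# Optimal errors in the limit from type $B$ to type $A$ for interacting Bessel processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transition density of $N$ interacting Bessel processes with inverse temperature $\beta$ and index $\nu$ is built from the Dunkl kernel of type $B$. For large $\beta$ or $\nu$ this kernel is approximated by a kernel of type $A$. We find the order of the error, uniformly over one real and one imaginary argument of arbitrary size. Put $b=\frac12+\frac\beta2(\nu+N-\frac12)$, and assume that $N\ge4$, or that $N\ge2$ and $\nu\ge0$. For the generalized Bessel functions, the maximal error lies between two absolute multiples of $1/b$. This settles a conjecture of Rösler and Voit. For the non-symmetric kernels, the maximal root-mean-square error over an orbit of the reflection group is $(2\mathrm eb)^{-1/2}+O(1/b)$, again with an absolute constant. We also approximate the generalized Bessel function by an explicit product, with optimal error of order $1/(1+\beta N)$. Examples show that the pointwise non-symmetric error does not vanish uniformly in $N$, and that the approximation fails for $N=2$, $\nu=-1/2$.

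## 1. Introduction

We consider $N\ge2$ particles on the half-line which obey

$$
\mathrm dY_i=\mathrm dB_i+\frac\beta2\Big[\frac{2\nu+1}{2Y_i}+\sum_{j\ne i}\frac{2Y_i}{Y_i^2-Y_j^2}\Big]\mathrm dt,\qquad \beta>0,\quad \nu\ge-\tfrac12 ,
$$

with independent Brownian motions $B_i$. These interacting Bessel processes are the radial Dunkl processes of type $B$ with multiplicities

$$
k=\tfrac\beta2\big(\nu+\tfrac12\big),\qquad \theta=\tfrac\beta2 .
$$

Their transition density depends on the initial configuration through the Dunkl kernel $E_B(x,y)=V_B\,\mathrm e^{x\cdot y}$, where $V_B$ is the intertwining operator. More precisely, it involves the generalized Bessel function $J_B$, the average of $E_B$ over the group $W_B$ of signed permutations. We write $V_A$, $E_A$, $J_A$ for the objects of type $A$ with multiplicity $\theta$ (see Appendix A).

Andraus, Katori and Miyashita [1] studied the regimes $\beta\to\infty$ and $\nu\to\infty$. Their analysis rests on the fact that, in both regimes, $V_B$ acts on symmetric functions like $V_A$ in the squared variables [1, Lemmas 4–7]. They used this approximation for arguments of restricted size, and in the second regime under the condition $\nu>C\beta N$. They left the non-symmetric case open. Andraus and Miyashita [2] later found the first non-symmetric correction for $\beta\to\infty$, again for restricted arguments.

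The closest quantitative result is due to Rösler and Voit [3]. Define

$$
a=1+N\theta,\qquad b=k+\tfrac12+(N-1)\theta,\qquad \xi_j=\frac{x_j^2}{4b},\qquad \eta_j=y_j^2\qquad(x,y\in\mathbb R^N),
\tag{1}
$$

and $\chi=\sum_{i,j}\xi_i\eta_j$. For $k\ge(N-1)\theta$ they proved

$$
|J_B(x,\mathrm iy)-J_A(\xi,-\eta)|\le \frac{C(N,\theta)}b\,\min(\chi^2,1)
\tag{2}
$$

in two cases: for all $\theta$ when $\chi\le1$, and for all $x,y$ when $\theta\in\{0,\frac12,1,2\}$. The second case uses Bessel functions on matrix cones. They conjectured that (2) holds for all $\theta$ and all $x,y$.

For $\beta=1$ and integer $\nu+\frac12$, a bound of order $1/b$ which is free of $N$ can be read off from Meckes' theorem on linear functions of Haar orthogonal matrices [4]. That theorem has a unitary counterpart, but no matrix integral is available for general $\beta$. Locally uniform limits as $N\to\infty$ were obtained in [5, 6], and Richter and Voit [7] recently studied $k\to\infty$ on a different, exponential scale.

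In the present paper we determine how good the approximation can be. Apart from a restriction on $\nu$ for $N\le3$, the maximal error in (2) has exactly the order $1/b$, with constants independent of $N$, $\beta$ and $\nu$. Thus the two regimes of [1] and the regime $N\to\infty$ are governed by one parameter. We also find the leading error for the non-symmetric kernels, including its constant in mean square.

We work with the differential system satisfied by a Dunkl kernel along a ray. This system goes back to de Jeu [8] and is also used in [9]. We treat the sign changes as fast variables and construct a corrector, as in classical averaging theory [10]. The main task is to estimate the remainder without losing a power of $N$. For this we show that Sahi's non-symmetric Cauchy product [11] is a supersolution of the type $A$ system, with a small defect. Barrier functions were used for dihedral kernels by Anker and Trojan [12].

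Section 2 contains the theorems. Section 3 sets up the equations along a ray and states the product bound. The theorems are proved in Section 4, and Section 5 lists what remains open.

## 2. Main results

Throughout, $C$ denotes an absolute constant which may change from line to line. Note that $b\ge\frac12$ and $a\le2b$. We put

$$
\delta=1\quad(N\ge4),\qquad \delta=\min\big(1,\nu+\tfrac12\big)\quad(N=2,3).
$$

In particular, $\delta\ge\frac12$ whenever $\nu\ge0$. All suprema are over $x,y\in\mathbb R^N$.

### 2.1. The generalized Bessel function

**Theorem 1.** *If $\delta>0$, then*

$$
\frac1{41\,b}\le\sup|J_B(x,\mathrm iy)-J_A(\xi,-\eta)|\le\frac C{\delta^{3/2}\,b}.
\tag{3}
$$

*If $N=2$ and $\nu=-1/2$, the supremum is at least $1/2$ for every $\beta$.*

The condition $k\ge(N-1)\theta$ implies $\delta=1$. Hence (3), together with the case $\chi\le1$ from [3], proves the conjectured bound (2). Theorem 1 also shows that for imaginary arguments no condition such as $\nu\gg N$ is needed.

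The theorem has a direct meaning for the particles. One has $\mathbb E_xJ_B(Y(t),\mathrm iy)=\mathrm e^{-t|y|^2/2}J_B(x,\mathrm iy)$ [13, 14]. Adding $t/2$ to every $\xi_j$ multiplies $J_A(\xi,-\eta)$ by the same factor. Therefore, with squares taken componentwise and $\mathbf 1=(1,\dots,1)$,

$$
\Big|\mathbb E_xJ_A\Big(\frac{Y(t)^2}{4b},-\eta\Big)-J_A\Big(\frac{x^2+2bt\mathbf 1}{4b},-\eta\Big)\Big|\le\frac C{\delta^{3/2}b}.
$$

In this sense the squared positions are shifted by $2bt$, uniformly in $t$, $\eta$ and the initial configuration.

### 2.2. The non-symmetric case

For fixed $y$, we regard

$$
\Phi=E_B(x,\mathrm iy),\qquad \Psi=E_A(\xi,-\eta)
$$

as functions of $x$. We write

$$
\langle F\rangle(x)=\frac1{2^NN!}\sum_{\rho\in W_B}F(\rho x),\qquad \|F\|=\langle|F|^2\rangle^{1/2}.
$$

Thus $\langle\Phi\rangle=J_B(x,\mathrm iy)$ and $\langle\Psi\rangle=J_A(\xi,-\eta)$.

**Theorem 2.** *If $\delta>0$, then*

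$$
\sup\Big\|\Phi-\Big(1+\frac{\mathrm i\,x\cdot y}{2b}\Big)\Psi\Big\|\le\frac C{\delta^{3/2}b},\qquad
\Big|\sup\|\Phi-\Psi\|-\frac1{\sqrt{2\mathrm eb}}\Big|\le\frac C{\delta^{3/2}b}.
\tag{4}
$$

*For all values of the parameters,*

$$
\sup|\Phi-\Psi|\ge\sqrt{\frac{1+N\theta}{8(1+\theta)\,b}} .
\tag{5}
$$

Since $\|F\|\le\max_\rho|F(\rho x)|\le\sqrt{2^NN!}\,\|F\|$, the pointwise error has exact order $b^{-1/2}$ when $N$ is fixed and $\delta$ is bounded below. On the other hand, the right-hand side of (5) stays away from zero if $\beta$ is fixed and $\nu=O(N)$. So at fixed $\beta$ the condition $\nu\gg N$ is necessary for uniform pointwise approximation, although (3) and (4) do not require it.

### 2.3. The limit $N\to\infty$

Define

$$
\Pi=\prod_{i,j=1}^N\Big(1+\frac{\xi_i\eta_j}a\Big)^{-\theta}.
$$

**Theorem 3.** *If $\delta>0$, then*

$$
\frac1{3a}\le\sup|J_B(x,\mathrm iy)-\Pi|\le\frac C{\delta^{3/2}a}.
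$$

Products of this kind appear as limits in [5, 6], where one argument has a bounded number of non-zero entries. Here both real vectors are arbitrary.

## 3. The intertwining operators along a ray

Fix $y$ and put

$$
u_j=\frac{x_jy_j}{2b},\qquad q_j=\xi_j\eta_j=bu_j^2,\qquad u=\sum_ju_j,\qquad q=\sum_jq_j .
$$

Let $\sigma_j$ change the sign of $x_j$, let $s_{ij}$ exchange $x_i$ and $x_j$, and let $\bar s_{ij}=s_{ij}\sigma_i\sigma_j$. We define

$$
\mathcal E=\tfrac12x\cdot\nabla_x,\qquad
\Omega=\frac k2\sum_j(1-\sigma_j)+\frac\theta2\sum_{i<j}(2-s_{ij}-\bar s_{ij}),\qquad
\mathcal K=\mathcal E+\Omega .
$$

On functions of $\xi$ these reduce to $\mathcal E=\xi\cdot\nabla_\xi$ and $\Omega=\theta\sum_{i<j}(1-s_{ij})$. The eigenvalue equations of Appendix A give

$$
(\mathcal K-\mathrm ibu)\Phi=0,\qquad(\mathcal K+q)\Psi=0,\qquad\Phi(0)=\Psi(0)=1 .
\tag{6}
$$

Let $\rho_t$ be the random walk on $W_B$ which starts at the identity and applies each $\sigma_j$ at rate $k/2$, and each $s_{ij}$ and $\bar s_{ij}$ at rate $\theta/2$. The process $X_t=\mathrm e^{-t/2}\rho_tx$ has generator $-\mathcal K$. Suppose that $(\mathcal K+U)F=R$, where $F$ is continuous at the origin and $U,R=O(|x|)$ there. The Feynman–Kac formula then reads

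$$
F(x)=F(0)\,\mathbb E\,\mathrm e^{-\int_0^\infty U(X_s)\mathrm ds}+\mathbb E\int_0^\infty\mathrm e^{-\int_0^tU(X_s)\mathrm ds}R(X_t)\,\mathrm dt .
\tag{7}
$$

For functions of $\xi$, the walk permutes the coordinates of $\mathrm e^{-t}\xi$, and (7) remains valid for complex $\xi$. In particular,

$$
\Phi=\mathbb E\,\mathrm e^{\mathrm ib\int_0^\infty u(X_t)\mathrm dt},\qquad
\Psi=\mathbb E\,\mathrm e^{-Q},\qquad Q=\int_0^\infty q(X_t)\,\mathrm dt .
\tag{8}
$$

Hence $|\Phi|\le1$ and $0<\Psi\le1$.

For $F\ge0$ we write

$$
[F]=\int_{-\infty}^\infty\langle F\rangle(\mathrm e^{\tau/2}x)\,\mathrm d\tau .
$$

Along this ray $\mathcal E=\mathrm d/\mathrm d\tau$, and $[F]$ is unchanged by a dilation of the argument of $F$. For a holomorphic function of $\xi$ we write

$$
F^*(\xi)=\max\{|F(\zeta)|:\ |\zeta_j-\xi_j|\le\xi_j/2\text{ for all }j\}.
$$

Finally, we introduce

$$
z_{ij}=\frac{\xi_i\eta_j}a,\qquad p_{ij}=\frac{z_{ij}}{1+z_{ij}},\qquad\Theta=\theta\sum_{i,j}p_{ij},\qquad P=\Pi\prod_j(1+z_{jj})^{-1}.
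$$

The function $P$ is the product from [11]. Both $\Pi$ and $\Theta$ are symmetric in $\xi$, and they satisfy $\mathcal E\Pi=-\Theta\Pi$ and $\Pi\le\mathrm e^{-\Theta}$. Since $z_{ii}z_{jj}=z_{ij}z_{ji}$,

$$
(1-s_{ij})P=\frac{z_{ij}+z_{ji}-z_{ii}-z_{jj}}{(1+z_{ij})(1+z_{ji})}P=-\frac{(\xi_i-\xi_j)(\eta_i-\eta_j)}{a(1+z_{ij})(1+z_{ji})}P .
\tag{9}
$$

**Proposition 4.** *For all $\xi,\eta\in[0,\infty)^N$,*

$$
\Psi\le P\le\Psi+\frac Ca,\qquad \max\{\Psi^*(\xi),P^*(\xi)\}\le P(\xi/2).
$$

*Moreover, there is a function $H$ such that*

$$
(P-\Psi)^*(\xi)\le CH(\xi/2),\qquad0\le H\le\frac1a,\qquad[qH]\le\frac1a\big[(1+\Theta)qP\big].
\tag{10}
$$

The proof is in Appendix B.

## 4. Proofs of Theorems

### 4.1. Proof of Theorem 1

We need four lemmas. For $I\subset\{1,\dots,N\}$ we use the notation

$$
u_I=\prod_{i\in I}u_i,\qquad q_I=\prod_{i\in I}q_i,\qquad\hat q_I=\sum_{l\notin I}q_l,\qquad q^{(m)}=\sum_{|I|=m}q_I,\qquad\Omega_I=\theta\sum_{i\in I,\,l\notin I}(1-s_{il}).
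$$

A function has *parity $I$* if it is odd in $x_i$ for $i\in I$ and even in the other variables. Functions of different parities are orthogonal with respect to $\langle\cdot\rangle$. The operator $\Omega$ preserves parity, because it commutes with every $\sigma_j$. By continuity, it suffices to prove the upper bounds when the $\xi_j$ are positive and distinct, and we assume this in the lemmas.

**Lemma 5.** *Let $|I|=m$. If $G$ has parity $I$, then*

$$
\langle\bar G\,\Omega G\rangle\ge m\big(k+(N-m)\theta\big)\|G\|^2 .
$$

*If $F$ is a function of $\xi$, then*

$$
\mathcal K(u_IF)=u_I\big(m(b-(m-1)\theta)+\mathcal K-\Omega_I\big)F .
\tag{11}
$$

*Proof.* On functions of parity $I$, the sign changes contribute $km$ to $\Omega$. If exactly one of $i,j$ lies in $I$, then $(s_{ij}+\bar s_{ij})G=0$, so each of these $m(N-m)$ pairs contributes $\theta$. The other pairs contribute positive semidefinite operators. This proves the inequality.

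For those other pairs, $s_{ij}$ and $\bar s_{ij}$ fix $u_I$, so together they act on $F$ as $\mathcal K-\mathcal E-\Omega_I$. Adding $\mathcal Eu_I=\frac m2u_I$ gives (11). ∎

**Lemma 6.** *Put $\kappa=a/(1+\theta)$, so that $1\le\kappa\le\min(a,N)$. Then*

$$
[q^{(m)}P^2]\le C\quad(m=1,2,3),\qquad[q\,q^{(m)}P^2]\le C\kappa\quad(m=2,3).
\tag{12}
$$

*If $N\theta\ge1$, then for $m=1,2,3$,*

$$
\Big[(1+\Theta)^2\,\Pi\sum_{|I|=m}\prod_{i\in I}ap_{ii}\Big]\le C,\qquad\text{and hence}\qquad[(1+\Theta)^2q^{(m)}P]\le C .
\tag{13}
$$

*Proof.* We may assume $m\le N$. Suppose first that $N\theta\ge1$. Averaging over permutations and using $m!\,N(N-1)\cdots(N-m+1)\ge N^m$, we obtain

$$
\sum_{|I|=m}\Big\langle\prod_{i\in I}ap_{ii}\Big\rangle\le\Big(\frac aN\sum_{i,j}p_{ij}\Big)^m\le(2\Theta)^m .
$$

Next, $(1+\Theta)^2\Theta^m\Pi\le C\Theta\Pi^{1/2}=-2C\,\mathcal E\Pi^{1/2}$, and the integral of the last expression along a ray is at most $2C$. This proves the first bound in (13). The second follows from $q_IP\le\Pi\prod_{i\in I}ap_{ii}$. We then get (12) from $P\le1$ and

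$$
qP\le a\sum_jz_{jj}\prod_l(1+z_{ll})^{-1-\theta}\le\kappa .
$$

Now suppose that $N\theta<1$, so that $a\le2$. The numbers

$$
\omega_l=a^{-l}q^{(l)}\prod_j(1+z_{jj})^{-1},\qquad 0\le l\le N,
$$

with $q^{(0)}=1$, sum to one. They satisfy $\mathcal E\omega_l=\sum_{l'}(l-l')\omega_l\omega_{l'}$. For $n<m$ it follows that

$$
\mathcal E\sum_{l\ge m}\omega_l=\sum_{l\ge m>l'}(l-l')\omega_l\omega_{l'}\ge\omega_m\omega_n ,
$$

so $[\omega_m\omega_n]\le1$. Since $q^{(l)}P\le a^l\omega_l$, the choices $n=0$ and $n=1$ give (12). ∎

The remainder of our approximation will involve the operators

$$
\mathcal L_I=-\sum_{i\in I}\xi_i\frac\partial{\partial\xi_i}-\theta\sum_{i\in I,\,l\notin I}\frac{\xi_l}{\xi_i-\xi_l}(1-s_{il})-\theta\sum_{i<j,\ i,j\in I}(1-s_{ij}).
$$

With the type $A$ Dunkl operators $D_i$, we have $\mathcal L_I=\Omega_I-\sum_{i\in I}\xi_iD_i$. Therefore

$$
\mathcal L_I\Psi=(q-\hat q_I+\Omega_I)\Psi .
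\tag{14}
$$

**Lemma 7.** *For $m=1,2$,*

$$
\sum_{|I|=m}\big[q_I(\mathcal L_I\Psi)^2\big]\le Ca^{m-1}.
$$

*Proof. Step 1: a general bound.* We claim that, for $|I|\le2$ and $F$ holomorphic on $\{\operatorname{Re}\zeta_j>0\text{ for all }j\}$,

$$
\|\sqrt{q_I}\,\mathcal L_IF\|\le Ca\,\|\sqrt{q_I}\,F^*\| .
\tag{15}
$$

Cauchy's estimate gives $|\xi_i\,\partial F/\partial\xi_i|\le2F^*$. Now let $i\in I$, $l\notin I$ and $r_0=\frac12\min(\xi_i,\xi_l)$.

If $|\xi_i-\xi_l|\le r_0$, we apply the Schwarz lemma to $w\mapsto F(\xi+w(\mathbf e_i-\mathbf e_l))-F(\xi)$ on the disc $|w|\le r_0$. At $w=\xi_l-\xi_i$ it gives

$$
\Big|\frac{\xi_l}{\xi_i-\xi_l}(1-s_{il})F\Big|\le6F^* .
$$

Otherwise, $\max(\xi_i,\xi_l)\le3|\xi_i-\xi_l|$, and we use $\xi_l\sqrt{q_I}=\sqrt{\xi_i\xi_l}\;s_{il}\sqrt{q_I}$. In both cases,

$$
\sqrt{q_I}\,\Big|\frac{\xi_l}{\xi_i-\xi_l}(1-s_{il})F\Big|\le6\sqrt{q_I}\,F^*+3s_{il}\big(\sqrt{q_I}\,F^*\big).
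$$

If $i,j\in I$, then $s_{ij}$ fixes $q_I$. Transpositions preserve $\|\cdot\|$, and there are at most $2N$ reflection terms, each with coefficient $\theta$. This proves (15).

If $N\theta<1$, then $a\le2$, and the lemma follows from (15), the bound $\Psi^*(\xi)\le P(\xi/2)$, and (12). From now on $N\theta\ge1$, and we write $\Psi=P-v$.

*Step 2: the product.* Put $P_I=\Pi\prod_{i\in I}(1+z_{ii})^{-1}$, so that $P\le P_I\le1$. First,

$$
\Big|\xi_i\frac{\partial P}{\partial\xi_i}\Big|=\Big(p_{ii}+\theta\sum_lp_{il}\Big)P\le(1+\Theta)P_I .
$$

For $i\in I$ and $l\notin I$, formula (9) yields

$$
\Big|\frac{\xi_l}{\xi_i-\xi_l}(1-s_{il})P\Big|=\frac{|z_{li}-z_{ll}|}{(1+z_{il})(1+z_{li})}P\le(p_{li}+p_{ll})P_I .
$$

After multiplication by $\theta$, the sum over $l$ is at most $2\Theta P_I$.

For $I=\{i,j\}$ we use $s_{ij}P\ge(1-p_{ij}-p_{ji})P$ and $P\ge(1-p_{ii}-p_{jj})s_{ij}P$. They give $\theta|(1-s_{ij})P|\le\Theta(P+s_{ij}P)$. Altogether,

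$$
\|\sqrt{q_I}\,\mathcal L_IP\|^2\le C(1+\Theta)^2\langle q_IP_I\rangle=C(1+\Theta)^2\,\Pi\,\Big\langle\prod_{i\in I}ap_{ii}\Big\rangle .
$$

By (13), $\sum_{|I|=m}[q_I(\mathcal L_IP)^2]\le C$.

*Step 3: the difference.* By (10) and (13), we have $v^*\le C/a$ and $[qv^*]\le C/a$. Since $v^*(\xi)\le2P(\xi/2)$, (13) also gives $[q^{(2)}v^*]\le C$. Thus (15) implies

$$
\sum_{|I|=m}[q_I(\mathcal L_Iv)^2]\le Ca^2\,[q^{(m)}(v^*)^2]\le Ca\,[q^{(m)}v^*]\le Ca^{m-1}.
$$

Together with Step 2, this proves the lemma. ∎

**Lemma 8.** *We have $\|u\Psi\|\le(2\mathrm eb)^{-1/2}$, with equality when $\xi_1=\dots=\xi_N$ and $q=\frac12$. If $\delta>0$, then*

$$
\|\Phi-(1+\mathrm iu)\Psi\|\le C\delta^{-3/2}b^{-1}.
\tag{16}
$$

*Proof.* By parity, $\|u\Psi\|^2=\langle q\Psi^2\rangle/b$. The variable $Q$ in (8) is linear in $\xi$, and $\langle\Omega\Psi\rangle=0$. Hence (6) gives

$$
\langle q\Psi\rangle=-\mathcal E\langle\Psi\rangle=\langle\mathbb E\,Q\mathrm e^{-Q}\rangle\le1/\mathrm e .
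$$

Jensen's inequality gives $\Psi(\xi)^2\le\Psi(2\xi)$, so $\langle q\Psi^2\rangle\le1/(2\mathrm e)$. When all $\xi_j$ coincide we have $\Psi=\mathrm e^{-q}$, and equality holds at $q=\frac12$.

For $b<1$ the left-hand side of (16) is therefore at most $3$. We assume $b\ge1$ from now on.

*Step 1: the corrector.* Put $c=b/(b-\theta)$. Then $c\le2$ for $N\ge3$, and $c\le1+1/\delta$ for $N=2$, so $c\le2/\delta$ in all cases. Set $c_0=c_1=1$, $c_2=c$, and $c_m=0$ otherwise. Define

$$
\tilde\Phi=\sum_Ic_{|I|}\,\mathrm i^{|I|}u_I\Psi,\qquad R=(\mathcal K-\mathrm ibu)\tilde\Phi .
$$

Using (6), (11) and $bu_j^2=q_j$, we find $R=\sum_I\mathrm i^{|I|}u_IR_I$, where for $|I|=m$,

$$
R_I=c_m\big(m(b-(m-1)\theta)-q-\Omega_I\big)\Psi-bm\,c_{m-1}\Psi+c_{m+1}\hat q_I\Psi .
$$

This vanishes for $m=0$ and for $m\ge4$. By (14), the remaining terms are

$$
R_I=\begin{cases}-\mathcal L_I\Psi+(c-1)\hat q_I\Psi,&m=1,\\[2pt]-c\,(\mathcal L_I\Psi+\hat q_I\Psi),&m=2,\\[2pt]-3bc\,\Psi,&m=3.\end{cases}
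$$

*Step 2: the size of the remainder.* Orthogonality gives $[|R|^2]=\sum_Ib^{-|I|}[q_IR_I^2]$. We use $\Psi\le P$, Lemmas 6 and 7, and the inequality

$$
\sum_{|I|=m}q_I\hat q_I^{\,2}\le(m+1)\,q\,q^{(m+1)} .
$$

They yield

$$
[|R|^2]\le C\Big(\frac{1+(c-1)^2\kappa}b+\frac{c^2(a+\kappa)}{b^2}+\frac{c^2}b\Big).
$$

Here $c-1=c\theta/b\le c/(N-1)$, $\kappa\le N$ and $\kappa\le a\le2b$. Consequently,

$$
[|R|^2]\le Cc^2/b .
\tag{17}
$$

*Step 3: the energy estimate.* Let $d=\Phi-\tilde\Phi$. Then $d(0)=0$ and $(\mathcal K-\mathrm ibu)d=-R$. Let $d'$ be the sum of the parity components of $d$ with $1\le|I|\le3$. These are the only parities which occur in $R$.

For $1\le m<N$, the constant in Lemma 5 is at least $k+(N-1)\theta=b-\frac12$. For $m=N\le3$ it equals $Nk\ge\delta(b-\frac12)$. So it is at least $\delta b/2$ for every component of $d'$. Since $u$ is real,

$$
\mathcal E\|d\|^2=-2\langle\bar d\,\Omega d\rangle-2\operatorname{Re}\langle\bar dR\rangle\le-\delta b\|d'\|^2+2\|d'\|\,\|R\|\le\frac{\|R\|^2}{\delta b}.
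$$

Integrating along the ray and using (17), we obtain $\|d\|^2\le C\delta^{-3}b^{-2}$.

It remains to remove the terms with $|I|=2$ from $\tilde\Phi$. Since $P$ decreases along rays, $\langle q^{(2)}P^2\rangle\le2[q^{(2)}P^2]\le C$. Hence

$$
\Big\|c\sum_{|I|=2}u_I\Psi\Big\|^2=\frac{c^2}{b^2}\langle q^{(2)}\Psi^2\rangle\le\frac{Cc^2}{b^2},
$$

and (16) follows. ∎

*Proof of Theorem 1.* Since $\langle u\Psi\rangle=0$, the upper bound follows from (16) and the Cauchy–Schwarz inequality.

For the lower bound, take $y=\mathbf e_1$ and $x=s\mathbf 1$. Then $q=s^2/4b$ and $J_A(\xi,-\eta)=\mathrm e^{-q}$. In (8), $u(X_t)$ depends only on the first coordinate of $X_t$. That coordinate changes sign at rate $\frac12(k+(N-1)\theta)$, whatever the other signs are. Thus $\Phi$ is the rank-one kernel of multiplicity $b-\frac12$, and $J_B(x,\mathrm iy)={}_0F_1(b;-bq)$. Therefore

$$
J_A-J_B=\sum_{n\ge2}\frac{(-q)^n}{n!}\varepsilon_n,\qquad\varepsilon_n=1-\prod_{j=1}^{n-1}\frac b{b+j}.
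$$

For $n\ge2$,

$$
0\le\varepsilon_{n+1}-\varepsilon_n\le\frac n{b+n}\le\frac{2(n-1)}{b+n-1}\le2\varepsilon_n ,
$$

so $\varepsilon_{n+1}\le3\varepsilon_n$. At $q=\frac23$ the series is thus alternating, and each term is at most $\frac23$ of the preceding one in modulus. Since $\varepsilon_2=1/(b+1)$ and $b\ge\frac12$,

$$
J_A-J_B\ge\frac2{27(b+1)}\ge\frac1{41b}.
\tag{18}
$$

Finally, let $N=2$ and $k=0$, and take $y=(1,1)$, $x=(s,s)$. The walk preserves the sign of $x_1x_2$. At $\pm(s,-s)$ we have $u(X_t)=0$ for all $t$, so $\Phi=1$. At $\pm(s,s)$, $\Phi$ is the rank-one kernel of multiplicity $\theta=b-\frac12$ with argument $\pm2s$. Hence

$$
J_B(x,\mathrm iy)=\tfrac12+\tfrac12\,{}_0F_1(b;-2bq),\qquad J_A(\xi,-\eta)=\mathrm e^{-q}.
\tag{19}
$$

Since $b>\frac12$, the difference tends to $\frac12$ as $q\to\infty$. ∎

### 4.2. Proof of Theorem 2

Both estimates in (4) follow from Lemma 8 and the triangle inequality.

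For (5), take $y=\mathbf e_1$ and consider the points $\pm s\mathbf e_j$. By (8), $\operatorname{Im}\Phi$ is odd under $x\mapsto-x$. Hence $\Omega\operatorname{Im}\Phi=(b-\frac12)\operatorname{Im}\Phi$ at $x=\pm s\mathbf e_1$. At these points the imaginary part of (6) integrates to

$$
\operatorname{Im}\Phi(x)=bu\int_0^\infty\mathrm e^{-bt}\operatorname{Re}\Phi(\mathrm e^{-t/2}x)\,\mathrm dt .
\tag{20}
$$

In particular, $|\operatorname{Im}\Phi|\le|u|$ there. At the other points $\pm s\mathbf e_j$ we have $u=0$. So on the whole orbit,

$$
\mathcal K\operatorname{Re}\Phi=-bu\operatorname{Im}\Phi\ge-q ,
$$

and (7) gives $\operatorname{Re}\Phi\ge1-\mathbb EQ$.

A direct calculation shows $\mathcal K(q+\theta\chi)=aq$. By (7), $\mathbb EQ=(q+\theta\chi)/a$, which equals $(1+\theta)q/a$ at $x=s\mathbf e_1$. Choose $s>0$ so that $q=a/(2(1+\theta))$. Then $\operatorname{Re}\Phi\ge\frac12$ on the segment from $0$ to $x$, and (20) yields

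$$
\operatorname{Im}\Phi(x)\ge\frac u2=\frac12\sqrt{\frac qb}=\sqrt{\frac a{8(1+\theta)b}} .
$$

Since $\Psi$ is real, this proves (5). ∎

### 4.3. Proof of Theorem 3

If $N\theta<1$, the upper bound follows from $|J_B-\Pi|\le2\le4/a$. If $N\theta\ge1$, then

$$
0\le\Pi-\langle P\rangle\le\Pi\Big\langle\sum_jp_{jj}\Big\rangle=\frac{\Theta\Pi}{N\theta}\le\frac2a .
$$

Proposition 4 therefore gives $|J_A(\xi,-\eta)-\Pi|\le C/a$. We conclude with Theorem 1 and $a\le2b$.

For the lower bound we use the example leading to (18), with $q=\frac23$. There $J_B\le\mathrm e^{-q}$, while

$$
\Pi=(1+q/a)^{-(a-1)}\ge\mathrm e^{-q}(1+q/a).
$$

The difference is at least $q\mathrm e^{-q}/a\ge1/(3a)$. ∎

## 5. Concluding Remarks

For $N\ge4$, or $N\ge2$ and $\nu\ge0$, we have found the order of the uniform error with which type $A$ replaces type $B$. The different rates come from parity. The term $\mathrm iu\Psi$, of size $b^{-1/2}$, dominates the non-symmetric error, and it disappears on averaging over signs.

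The examples also mark two limits of the approximation. First, letting $\beta\to\infty$ in (19) at fixed $q$ gives $\frac12(1+\mathrm e^{-2q})$ instead of $\mathrm e^{-q}$. The same holds for either sign of $q$, so the freezing limit in [1, Lemma 5] requires $\nu>-1/2$ when $N=2$. Second, there is no uniform version of Theorem 1 for two real arguments, even for the relative error, because $\mathrm e^{-q}\,{}_0F_1(b;bq)\to0$ as $q\to\infty$.

Three questions remain open. Our upper bounds do not cover $N=3$, $\nu=-1/2$, and we do not claim that the power of $\delta$ is optimal. We have not determined the best constant in (3); the example behind (18), taken at $q=2$, gives an error asymptotic to $2\mathrm e^{-2}/b$. Finally, the exact dependence on $N$ of the pointwise error $\sup|\Phi-\Psi|$ is not known.

## Appendix A. Dunkl operators and kernels

We recall the facts used above; see [13]. The Dunkl operators of types $B$ and $A$ are

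$$
T_i=\frac\partial{\partial x_i}+k\frac{1-\sigma_i}{x_i}+\theta\sum_{j\ne i}\Big(\frac{1-s_{ij}}{x_i-x_j}+\frac{1-\bar s_{ij}}{x_i+x_j}\Big),\qquad
D_i=\frac\partial{\partial\xi_i}+\theta\sum_{j\ne i}\frac{1-s_{ij}}{\xi_i-\xi_j}.
$$

The kernels $E_B$ and $E_A$ are entire in both arguments. They are characterized by

$$
T_iE_B(\cdot,y)=y_iE_B(\cdot,y),\qquad D_iE_A(\cdot,\eta)=\eta_iE_A(\cdot,\eta),\qquad E_B(0,y)=E_A(0,\eta)=1 .
$$

The functions $J_B$ and $J_A$ are their averages in the first argument over $W_B$ and over the symmetric group, respectively. In rank one, with multiplicity $k$, the even part of $E_B(x,\mathrm iy)$ is ${}_0F_1(k+\frac12;-x^2y^2/4)$.

Summing the definitions gives $\frac12\sum_ix_iT_i=\mathcal K$, and $\sum_i\xi_iD_i=\mathcal K$ on functions of $\xi$. This proves (6).

## Appendix B. Proof of Proposition 4

Let $r=(\mathcal K+q)P$. Since $a=1+\theta+(N-1)\theta$,

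$$
q=(1+\theta)\sum_iz_{ii}+\theta\sum_{i<j}(z_{ii}+z_{jj}).
$$

Moreover,

$$
\frac{\mathcal EP}P=-(1+\theta)\sum_ip_{ii}-\theta\sum_{i<j}(p_{ij}+p_{ji}).
$$

We add these expressions to the contribution of $\Omega$, given by (9). Using $z_{ii}-p_{ii}=z_{ii}p_{ii}$ and $(1+z_{ij})^{-1}=1-p_{ij}$, we obtain

$$
\frac rP=(1+\theta)\sum_iz_{ii}p_{ii}+\theta\sum_{i<j}\Big((z_{ii}+z_{jj})(p_{ij}+p_{ji}-p_{ij}p_{ji})-2p_{ij}p_{ji}\Big).
\tag{B.1}
$$

For $\xi\in[0,\infty)^N$, the identity $z_{ij}z_{ji}=z_{ii}z_{jj}$ gives

$$
2p_{ij}p_{ji}\le2\sqrt{z_{ii}z_{jj}}\,\sqrt{p_{ij}p_{ji}}\le(z_{ii}+z_{jj})\max(p_{ij},p_{ji}).
\tag{B.2}
$$

Since $p_{ij}+p_{ji}-p_{ij}p_{ji}\ge\max(p_{ij},p_{ji})$, it follows that $r\ge0$. The function $v=P-\Psi$ satisfies $(\mathcal K+q)v=r$ and $v(0)=0$. By (7), $v\ge0$.

Now let $|\zeta_j-\xi_j|\le\xi_j/2$ for all $j$, and let a prime denote evaluation at $\xi/2$. Then $\operatorname{Re}\zeta_j\ge\xi_j/2$ and $|\zeta_j|\le3\xi_j/2$, so

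$$
\operatorname{Re}q(\zeta)\ge q',\qquad|z_{ij}(\zeta)|\le3z'_{ij},\qquad|p_{ij}(\zeta)|\le3p'_{ij},\qquad|P(\zeta)|\le P' .
$$

These relations persist when $\zeta$ and $\xi$ are moved by the same walk. In particular, (8) gives $|\Psi(\zeta)|\le\Psi'\le P'$.

Formula (B.1) holds at $\zeta$ by analytic continuation. Applying (B.2) at $\xi/2$, we get

$$
|r(\zeta)|\le CP'\sum_iz'_{ii}\Big((1+\theta)p'_{ii}+\theta\sum_{j\ne i}(p'_{ij}+p'_{ji})\Big)\le Ch',\qquad h=\frac{(1+\Theta)qP}a .
$$

Define

$$
H=\mathbb E\int_0^\infty\mathrm e^{-\int_0^tq(X_s)\mathrm ds}\,h(X_t)\,\mathrm dt .
$$

Then (7) gives $v^*(\xi)\le CH(\xi/2)$. Since $(1+\Theta)P\le(1+\Theta)\mathrm e^{-\Theta}\le1$, we have $h\le q/a$. Hence

$$
0\le H\le\frac{1-\mathbb E\,\mathrm e^{-Q}}a\le\frac1a ,
$$

and in particular $P-\Psi\le C/a$.

Finally, $H$ solves $(\mathcal K+q)H=h$ and vanishes at the origin. Averaging over the orbit gives $\mathcal E\langle H\rangle+\langle qH\rangle=\langle h\rangle$. Integrating along the ray and using $H\ge0$, we obtain $[qH]\le[h]$. ∎
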